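# Linear Bandits with Unknown Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear bandit with memory, the last $m$ actions transform the reward parameter through the matrix $(I+\sum xx^\top)^\gamma$. Existing guarantees against the best action sequence require the memory length $m$ to be known. We show that neither $m$ nor $\gamma$ is needed. Given only an upper bound $M$ on $m$ and an interval containing $\gamma$, one algorithm has regret $\widetilde O\big(\mathrm{poly}(d)(\sqrt T+RM)\big)$, where $d$ is the dimension and $R$ bounds the rewards. In $T$ and $M$, this is the rate that Liu and Jia (2026) obtain for known memory. It holds for every action set, for both rotting and rising effects, and without any gap or identifiability condition. Generic model selection cannot achieve it: for another memory map, an unknown length forces regret $\Omega(\sqrt{MT})$. We also extend the upper bound to generalized linear rewards.

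## 1. Introduction

Recommendations change the preferences of the user who receives them. Repeating a genre may cause boredom, or it may build a taste for that genre. Clerici et al. (2024) model both effects with two parameters: the number $m$ of past actions that matter, and an exponent $\gamma$ giving the sign and strength of their influence.

When these parameters are known, the regret bounds have improved quickly. Clerici et al. proved a $T^{3/4}$ bound. Ann et al. (2026) reduced it to order $\sqrt{mT}$ and added nonlinear links. Liu and Jia (2026) then obtained $\widetilde O(d\sqrt T+dRm)$ for every known memory map of norm at most $R$.

A platform, however, is not told how long a user's boredom lasts. The existing remedy runs one learner for each candidate pair $(m,\gamma)$ under a bandit combiner. Its guarantee (Clerici et al., Corollary 1 of the arXiv preprint) needs a finite list containing the exact pair and has rate $T^{3/4}$. It also competes only with $\mathrm{OPT}\cdot\sqrt{m_{\min}/m_{\max}}$, where $m_{\min}$ and $m_{\max}$ are the extreme candidate lengths. It therefore gives no sublinear regret once two candidate lengths differ. Ann et al. suggest the same remedy in a remark. This leaves the question: *Can the memory be learned at the rate available when it is known?*

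The difficulty is that the optimal sequence can depend on the exact length of the window. Two sequences tuned to nearby lengths may earn different rewards, and the difference may be too faint to justify dedicated experiments. If each length had to be tried separately, the regret would be of order $\sqrt{MT}$.

Our starting point is that a learner can imitate a change of memory length. Skipping $j$ actions of a planned sequence moves the far end of the window $j$ places along that sequence. One shifted sequence thus tests many lengths at once. Skipping has a second-order cost, and we show that whenever this cost matters, a different experiment is informative enough to pay for itself.

Our contributions are as follows.

- We prove regret $\widetilde O(\mathrm{poly}(d)(\sqrt T+RM))$ against the optimal sequence when $m$, $\gamma$ and the reward parameter are all unknown (Theorem 1).
- We show that this fails for general memory maps, even order-invariant ones in the plane (Proposition 1).
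- We extend the upper bound to generalized linear rewards (Theorem 2).

## 2. Preliminaries

**Notations.** A *window* $W$ is a multiset of actions, identified in matrix expressions with $\sum_{w\in W}ww^\top$. We write $W+kz$ for $W$ with $k$ extra copies of $z$. The *leverage* of $x$ is $\ell_W(x)=x^\top(I+W)^{-1}x$. Functions of actions extend to multisets by summation.

### 2.1 Linear Bandits with Unknown Memory

A *model* is a triple $a=(m_a,\gamma_a,\theta_a)$, with
$$f_a(x,W)=x^\top(I+W)^{\gamma_a}\theta_a .$$
At round $t$ the learner plays $x_t\in\mathcal X$. Model $a$ predicts $r_t^a=f_a(x_t,\{x_{t-m_a},\dots,x_{t-1}\})$, where $x_s=0$ for $s\le0$. The learner observes $y_t=r_t^*+\eta_t$, where $r_t^*$ is the prediction of the true model. The regret is
$$\mathrm{Reg}_T=\mathrm{OPT}(T)-\sum_{t=1}^T r_t^*,$$
where $\mathrm{OPT}(T)$ is the largest total mean reward of any sequence of $T$ actions.

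**Assumption 1 (Boundedness).** The set $\mathcal X$ is a compact subset of the unit ball of $\mathbb R^d$. The noise is conditionally 1-sub-Gaussian. The true model has $\|\theta\|_2\le1$, $m\in\{0,\dots,M\}$ and $\gamma\in[\gamma_-,\gamma_+]$. The learner knows $\mathcal X$, $T$, $M\in[1,T]$ and $\gamma_\pm$.

All predictions are bounded in absolute value by $R=(M+1)^{\max\{\gamma_+,0\}}$. For a large absolute constant $C_0$, set
$$\Gamma=\max\{1,|\gamma_-|,|\gamma_+|\},\quad L=\lceil C_0\Gamma\log(2dT)\rceil,\quad \rho=dL^6,\quad \Delta=\frac1{\sqrt T+RM}.$$
We write $A\lesssim B$ if $A\le(dL)^CB$ for an absolute constant $C$.

### 2.2 Cost of Generic Model Selection

**Proposition 1 (Failure for general memory maps).** *Let $M\ge8$ and $T\ge4M$. There is a two-action problem in $\mathbb R^2$, with a known reward parameter and a known order-invariant memory map of norm at most one, in which every learner has expected regret at least $\sqrt{MT}/16$ for some length $m\le M$.*

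With $m$ known, the algorithm of Liu and Jia has regret $\widetilde O(\sqrt T+M)$ on this problem. A combiner that uses only the regret guarantees of its base learners therefore cannot prove Theorem 1.

## 3. Main Results

### 3.1 Algorithm: Core, Probe, Shift (CPS)

**Elimination.** Predictions are $(2T)^{O(\Gamma)}$-Lipschitz in the actions, $\gamma$ and $\theta$. We may therefore take $\mathcal X$ finite, at a cost of one in regret. We also fix a finite set $\mathcal M$ of models, with $\log|\mathcal M|=O(dL)$, containing a model $a^*$ whose predictions are always within $1/T$ of the truth.

Let $\iota=\log(2|\mathcal M|T)$. A model stays *alive* until its cumulative squared loss exceeds the smallest one in $\mathcal M$ by more than $2+8\iota$. Let $Tg_a$ be the optimal total reward under model $a$.

**Cores.** For a set $\mathcal S$ of models, write from now on
$$m=\min_{a\in\mathcal S}m_a,\qquad k_a=m_a-m,\qquad K=\max_{a\in\mathcal S}k_a .$$
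When $K\ge1$, put $\delta=K/m$. Call $a$ *low* if $k_a\le K/3$ and *high* if $k_a\ge2K/3$. A function of the model is *regular* if it is essentially linear in the monomials $m_a^i\gamma_a^j\theta_a$; Appendix A gives the precise definition. The set $\mathcal S$ is a *core* if:

- **(C1)** $K\le m/(L\rho)$.
- **(C2)** If $K\ge1$, the low models and the high models each form at least a $1/(4L)$ fraction of $\mathcal S$.
- **(C3)** Every regular $F$ satisfies $\max_{\mathcal S}F^2\le\rho\,\mathbb E_{\mathcal S}F^2$ under the uniform distribution.

Given a core, fix any $o\in\mathcal S$. Let $\pi=(x_t)_{t\in\mathbb Z}$ repeat an optimal length-$T$ sequence for $o$. From now on, $x_t$ denotes an entry of $\pi$.

**Edits.** Suppose $K\ge1$. An *edit at $t$* is a sequence that agrees with $\pi$ outside $[t-3m,t+3m]$. Two quantities are computed over the rounds $[t-3m,t+5m]$.

- Its *loss* is the total median prediction on $\pi$ minus that on the edit, with medians taken over $\mathcal S$.
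- Its *separation*, $\mathrm{sep}$, is the largest $v$ such that $\sum_s(r_s^a-r_s^b)^2\ge v$ for at least a $1/(4\rho)$ fraction of the pairs in $\mathcal S^2$.

Let $G_t\ge0$ be the maximum of $\mathrm{sep}/\Delta-\mathrm{loss}$ over edits at $t$. Let $\bar f(w)$ be the median of $f_a(w,m_aw)$, and put $c(w)=\max\bar f-\bar f(w)$. Let $G_t'$ be the largest sum of $c(x_s)$ over $K$ positions in $[t-3m,t+3m]$. Define
$$\sigma_t=\max_{s\in\mathbb Z}2^{-|t-s|/m}\Big(\frac{P_0\Delta}{\delta^2}+\frac{G_s+G_s'}K\Big),\qquad \epsilon_t=\sqrt{\sigma_t\Delta},$$
and let $\bar\sigma$ be the average of $\sigma_t$ over a period. The number $P_0$, and then $P_1$ below, are sufficiently large fixed powers of $dL$.

**Shifted rows.** Let $J=15\rho K$. The *row* at $u$ consists of the indices $[u,u+J+m+K)$, and its *seam* is $[u,u+J)$. A *shift* by $j$, with $|j|\le J$, skips $j$ seam actions if $j\ge0$ and plays $|j|$ of them twice if $j<0$. Every row ends with $m+K$ unchanged actions, so shifts in different rows do not interact under any core model.

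> **Algorithm 1: CPS**
>
> 1. At the start of a phase, let $[v^-,v^+]$ be the range of $g_a$ over alive models. If $v^+-v^->\Delta$, the *active* models are the alive ones in the top third of this range. The phase then ends as soon as the top or the bottom third has no alive model. Otherwise all alive models are active and the phase never ends.
> 2. Divide the phase into epochs. Each epoch selects a core $\mathcal S$ of the active set by Lemma 1. It ends when more than $|\mathcal S|/(16\rho)$ core models have been eliminated.
> 3. In each epoch, use the first applicable mode.
>    - **A.** If $K=0$, follow $\pi$.
>    - **B.** If an edit at some $t$ has $\mathrm{sep}\ge1$, repeat its actions on $[t-5m,t+5m]$.
>    - **C.** If $\bar\sigma>P_1\Delta/\delta^2$, follow $\pi$ with well-spaced edits attaining $G_t$.
>    - **D.** Otherwise, play consecutive rows of $\pi$. In each row, choose the shift and the affected seam positions to maximize $\sum_t(\mathbb E\,r_t^a-g_o+\mathrm{Var}(r_t^a)/\Delta)$, where $a$ is uniform over the alive core models.

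Appendix D specifies the edits in mode C and the starting points in modes C and D. Modes A, C and D first play the $M$ actions preceding their starting point. If no model is alive, the learner plays arbitrarily.

### 3.2 Regret Bound

**Theorem 1 (Regret of CPS).** *There is an absolute constant $C$ such that, under Assumption 1,*
$$\mathrm{Reg}_T\le(dL)^C\big(\sqrt T+RM\big)$$
*with probability at least $1-1/T$, and also in expectation.*

**Discussion of Theorem 1.** The coefficient of $\sqrt T$ does not depend on the number of candidate lengths. In the rotting case $R=1$, so the single choice $M=\lceil\sqrt T\rceil$ gives regret $\widetilde O(\mathrm{poly}(d)\sqrt T)$ for every length up to $\sqrt T$. The bound is uniform over instances. It includes those where $\gamma$ is nearly zero or the actions are nearly parallel, so that $m$ cannot be identified in $T$ rounds.

The order $\sqrt T$ is optimal because stationary bandits are included. The result has three limitations. The exponent $C$ is large and has not been optimized. The additive term involves the supplied bounds $M$ and $R$ in place of the true values. Finally, the algorithm is a finite procedure but is not computationally efficient.

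**Theorem 2 (Generalized linear rewards).** *Suppose instead that the mean reward is $\mu(f_a(x,W))$ for a known link with $1/\chi\le\dot\mu\le\chi$ and $|\ddot\mu|\le\chi$ on $[-R,R]$. Under Assumption 1, a variant of CPS has regret at most $(dL\chi)^C(\sqrt{RT}+RM)$, in the same sense.*

Unlike in the known-memory bounds of Ann et al. and of Liu and Jia, the curvature of the link enters the leading term here.

### 3.3 Regret Analysis

Theorem 1 reduces to the following statement.

**Proposition 2 (One epoch).** *Suppose that, at all times, every alive model satisfies $\sum_t(r_t^a-r_t^*)^2\lesssim1$ over the rounds played. Then the first $n$ rounds of any epoch satisfy*
$$\sum_t(g_o-r_t^*)\lesssim n\Delta+1/\Delta .$$

We outline the proof here and give it in full in Appendix D.

**Probing.** Suppose that replacing a whole window changes the reward by about $\sigma$. Replacing the $K$ actions at its far end then separates low from high models by about $\sigma\delta$. This yields information $\sigma^2\delta^2$ per round at cost $\sigma$, which is worthwhile when $\sigma\gg\Delta/\delta^2$. If no such edit is worthwhile, effects of order $\sigma\delta^2$ are at most about $\Delta$. Lemmas 2–4 prove this for arbitrary action sets.

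**Shifting.** Effects of order $\sigma\delta$ remain. To this order, the value of shift $j$ under model $a$ has the form $\alpha_a+\psi(k_a+j)$, with $\alpha$ regular. The function $\psi$ could have a narrow peak that each model sees at a different shift. Linearity in the current action prevents such a peak from staying hidden: after a change of time index, the centered shift-by-model prediction matrix has rank $d$, up to second-order errors.

**Separating length from strength.** Differences in $\alpha_a$ might cancel differences in $\psi$. If they do, they reveal a shift that increases $\psi$. Repeating that improvement $O(\rho)$ times recovers the value promised by $o$ (Lemma 6).

## 4. Conclusion

For matrix-power memory, ignorance of the window length and exponent costs only a factor $\mathrm{poly}(d,\log T)$ over the bound $\sqrt T+RM$. For general memory maps it can cost a factor $\sqrt M$. It remains open whether the leading term can be reduced to $\widetilde O(d\sqrt T)$, and whether the upper bound $M$ can be dispensed with.

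## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- H. Ann, H. Choi, T. Hwang, Y. Shin, H. Cheong, M. Oh. Generalized linear bandits with memory. ICML, 2026. arXiv:2608.15848.
- G. Clerici, P. Laforgue, N. Cesa-Bianchi. Linear bandits with memory. TMLR, 2024. arXiv:2302.08345.
- A. Cutkosky, A. Das, M. Purohit. Upper confidence bounds for combining stochastic bandits. Preprint, 2020.
- J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. Preprint, 2021.
- J. Liu, H. Jia. Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.
- D. Malik, Y. Li, A. Singh. Complete policy regret bounds for tallying bandits. COLT, 2022.
- A. Masoumian, J. Wright. Model selection for average reward RL with application to utility maximization in repeated games. arXiv:2411.06069, 2024.
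- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.
- A. Pacchiano et al. Model selection in contextual stochastic bandit problems. NeurIPS, 2020.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.

## Appendix A. Additional Notations

The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. We choose $C_0$ so that $L$ exceeds all of them.

**Negligible errors.** Let $\zeta=2^{-L/2}$. An error is *negligible* if it is at most $\zeta(dLTR)^{O(1)}$. For large $C_0$, such errors and their square roots are below $(\Delta/T)^{10}$. They are absorbed by the bounds in which they are used, so we omit them, including in (C3).

**Regular functions.** Let $\vartheta_a$ list $1$, $m_a$, and the vectors $m_a^i\gamma_a^j\theta_a$ with $i+j\le L$. A function is *regular* if it equals $\langle\Phi,\vartheta_a\rangle$ up to a negligible error, with $\|\Phi\|\le e^{O(L^2)}$. By Lemma 8,
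$$a\mapsto f_a(x,W+k_az)\ \text{ is regular whenever }K\ell_W(z)\le1/4. \tag{1}$$
The coefficient bound holds because the approximating polynomial in $(k,\gamma)$ is $e^{O(L)}$ on $[0,1]\times[-1,1]$. Substituting $k=m_a-m$ then costs a factor $e^{O(L^2)}$. When $K=0$, only $\gamma$ varies.

**Prices.** Write $[s,t)$ also for the multiset $\{x_s,\dots,x_{t-1}\}$, and put $W_t=[t-m,t)$. Set $h=\lfloor m/4\rfloor$ and $\ell(t)=\ell_{[t-h,t)}(x_t)$.

Near time $t$, the *price* of an action is $p(w)=1+c(w)/\sigma_t$. Since $\sigma_t\le2^{|t-s|/m}\sigma_s$, the quantities $\sigma$, $\epsilon$ and $p$ change by constant factors over $O(m)$ rounds. We drop their time index within such stretches. By the definition of $G'$,
$$\text{any }q\text{ entries of }\pi\text{ within }O(m)\text{ of }t\text{ have total price }O(q+K). \tag{2}$$

The *size* of an edit is the total price of the new actions in the changed positions. For $K\le n\le\infty$, define
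$$\beta_t(n)^2=\Delta^2+\max\{\mathrm{sep}:\text{edits at }t\text{ of size at most }L^9n\},$$
$$\lambda_W(w)=\ell_W(w)+\frac{p(w)}n+\frac1m .$$
We call $\lambda_W(w)$ the *weight* of $w$.

A window with $m-2\le|W|\le m+K$ is *$n$-close* to $t$ if $p(W\setminus W_t)=O(n)$. An action $z$ is *light* for $W$ if $\ell_W(z)=O(d/m)$ and $p(z)=O(1+n/m)$. By (2), Lemma 7(a) and Markov's inequality, at least half of the elements of an $n$-close window are light.

## Appendix B. Related Work

**Bandits with memory.** The closest works are Clerici et al. (2024), Ann et al. (2026) and Liu and Jia (2026). Liu and Jia also prove a matching lower bound over general known memory maps. Malik et al. (2022) study arbitrary functions of action counts in a window of known length.

**Model selection.** General combiners (Cutkosky et al., 2020; Pacchiano et al., 2020) pay polynomially for the number of candidates. Masoumian and Wright (2024) use model selection to handle an opponent with unknown memory in a tabular repeated game.

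**Borrowed techniques.** The mean-plus-variance objective follows the estimation-to-decisions principle of Foster et al. (2021). Lemma 10(a) is the decoupling argument of Russo and Van Roy (2016). Property (C3) comes from outlier removal, as in Dunagan and Vempala (2004). Lemma 9 combines Minsky–Papert symmetrization with Markov's polynomial inequality, as in Nisan and Szegedy (1994). The block comparison behind (4) follows Clerici et al.

## Appendix C. Proof of Proposition 1

Take $\mathcal X=\{e_1,e_2\}$, standard Gaussian noise, and $\theta=(v,v)$ with $v=\frac14\sqrt{M/T}$. The memory matrix is $I$ if the window length plus the number of copies of $e_2$ in the window equals $M$. Otherwise it is zero. This sum increases strictly with the length, so at most one length is rewarded in any round.

For $M/2\le m\le M$, consider a sequence of period $m$ with $M-m$ copies of $e_2$ per period. It is rewarded from round $m+1$ on, so $\mathrm{OPT}\ge3vT/4$.

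Run the learner on pure noise. Some length in this range would be rewarded in at most $2T/M$ rounds in expectation. The Kullback–Leibler divergence from pure noise to that instance is at most $v^2T/M=1/16$. By Pinsker's inequality, the learner is rewarded on that instance in at most $2T/M+T/4\le T/2$ rounds in expectation. Its regret is at least $vT/4$. ∎

## Appendix D. Proof of Theorem 1

**Confidence event.** Let $D_a=\sum_{s\le t}(r_s^a-r_s^*)^2$. By Ville's inequality and a union bound, with probability at least $1-1/T$,
$$\Big|2\sum_{s\le t}\eta_s(r_s^a-r_s^*)\Big|\le D_a/2+4\iota\qquad\text{for all }a,t.$$
The squared loss of $a$ minus that of the truth then lies in $[D_a/2-4\iota,\ 3D_a/2+4\iota]$. Hence $a^*$ stays alive, and
$$D_a\le8+32\iota\lesssim1\quad\text{for every alive }a. \tag{3}$$
We work on this event. Its complement adds at most $2R$ to the expected regret.

**Block comparison.** Suppose that $n\le T$ consecutive actions earn $S$ under model $a$. When they are repeated periodically, each copy earns at least $S-2MR$. Some length-$T$ stretch of the repetition, played from empty memory, thus earns at least $T(S-2MR)/n-2MR$. Therefore
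$$S\le ng_a+4MR. \tag{4}$$
A period of $\pi$ earns at least $Tg_o-2MR$ under $o$. Applying (4) to complementary intervals shows that
$$\text{any }n\le2T\text{ consecutive entries of }\pi\text{ earn at least }ng_o-12MR\text{ under }o. \tag{5}$$

**Phases.** By Lemma 1, a completed epoch eliminates a $(dL)^{-O(1)}$ fraction of the active set. So each phase has $\lesssim1$ epochs.

Consider a phase with $n$ rounds and width $w=v^+-v^->\Delta$. By Proposition 2, it earns at least $n(v^+-w/3)-\Xi$, where $\Xi\lesssim n\Delta+1/\Delta$. A model in the bottom third is alive before its last round. By (3), (4) and Cauchy–Schwarz, the phase earns at most $n(v^-+w/3)+\Xi$, after enlarging $\Xi$. Thus $nw/3\le2\Xi$. Since $g_{a^*}\le v^+$, the regret of the phase against $g_{a^*}$ is at most $3\Xi$.

A phase with $w\le\Delta$ has regret at most $n\Delta+\Xi$. Widths shrink by a factor $2/3$, so there are $O(L)$ phases. The total regret is $\lesssim T\Delta+1/\Delta\le2(\sqrt T+RM)$. ∎

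### D.1 Proof of Proposition 2

Any $O(M)$ rounds cost $O(1/\Delta)$. We therefore discard the initial $M$ rounds and the last round, or the last row in mode D. After the retained rounds, all but a $1/(16\rho)$ fraction of $\mathcal S$ is alive. We use $\sqrt n\le n\Delta+1/\Delta$ throughout.

For any edit played in full, at least a $1/(8\rho)$ fraction of all pairs are both still alive and attain its separation. By (3),
$$\sum_{\text{edits played in full}}\mathrm{sep}\lesssim1. \tag{6}$$

**Mode A.** All predictions are regular by (1). For a core model $b$ that is still alive, Lemma 1(a) and (3) give $\sum_t(r_t^o-r_t^b)^2\lesssim1$. Now apply (3), (5) and Cauchy–Schwarz.

**Mode B.** By (6), the epoch lasts $\lesssim m$ rounds.

In the remaining modes, every edit has separation below one.

**Mode C.** Cut time into cells of length $m$, and choose a maximizer of $G_t$ in each. By (10) and $P_1\ge4P_0$, these maxima have average $\Omega(K\bar\sigma)$. Keep the best residue class of cells modulo 20 and perform the corresponding edits, which do not interact. The sum of $\mathrm{sep}/\Delta-\mathrm{loss}$ is then $\Omega(\delta\bar\sigma)$ per round.

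By (12), the median prediction on $\pi$ differs from that of $o$, on average, by
$$\lesssim\sqrt{\bar\sigma\Delta}\le\delta\bar\sigma/\sqrt{P_1}.$$
So, for large $P_1$, the median reward of the edited sequence plus its separations divided by $\Delta$ is at least the reward of $o$ on $\pi$, over a full period. Credit each separation at the last round of its edit. By Lemma 10(b), we can start at a point from which the same inequality holds for every prefix.

A partly played first edit receives credit at most $1/\Delta$. By (5) and (6), the median reward collected is therefore at least $ng_o-(dL)^{O(1)}/\Delta$.

In each round, at least a quarter of the core consists of models that remain alive throughout and are at least as far from $r_t^*$ as the median is. By (3), the median has total squared error $\lesssim1$. Cauchy–Schwarz finishes this case.

**Mode D.** Let $\mathcal E_u$ be the row error defined before Lemma 5. By Lemma 7(c), its average over $u$ is $\lesssim K\sqrt{\bar\sigma\Delta}\lesssim m\Delta$. Choose the best residue of $u$ modulo the row length, and then a starting row by Lemma 10(b). For every $q$, the first $q$ rows then have total error $\lesssim qm\Delta$. Lemma 6 and (5) give
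$$\sum_t\big(g_o-\mathbb E\,r_t^a-\mathrm{Var}(r_t^a)/\Delta\big)\lesssim n\Delta+MR. \tag{7}$$

Within any single row, every pair of core models satisfies $\sum_t(r_t^a-r_t^b)^2\lesssim1$. To see this, apply Lemma 3(b) with $\beta=O(1)$ and with $B$ the last $m$ actions played, and sum using Lemma 7(c).

Fix a core model $b$ that remains alive. For each $a\in\mathcal S$, consider the rows at whose start $a$ is alive. The sum of $(r_t^a-r_t^b)^2$ over these rows is $\lesssim1$: use the single-row bound for the last of them and (3) for the others. Averaging over $a$ gives
$$\sum_t\big[\mathrm{Var}(r_t^a)+(\mathbb E\,r_t^a-r_t^b)^2\big]\lesssim1.$$
Together with (3) and (7), this proves the claim. ∎

### D.2 Technical lemmas for Theorem 1

**Lemma 1 (Cores).** *Every nonempty $\mathcal A\subseteq\mathcal M$ contains a core $\mathcal S$ with $|\mathcal A|\lesssim|\mathcal S|$. Every core has the following properties.*

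*(a) If $\mathcal S'$ omits at most a $1/(2\rho)$ fraction of $\mathcal S$ and $F$ is regular, then $\max_{\mathcal S}F^2\le2\rho\,\mathbb E_{\mathcal S'}F^2$. In particular, $\max_{\mathcal S}|F|\le2\rho\,\mathbb E_{\mathcal S'}|F|$.*

*(b) If the predictions in some rounds of an edit are regular, then every pair satisfies $\sum(r_t^a-r_t^b)^2\le4\rho\,\mathrm{sep}$ over those rounds.*

*Proof.* Split $\{0,\dots,M\}$ into $O(L^2\rho)$ intervals satisfying (C1). Keep the $N$ models in the most populated interval. Repeat the following two operations while either applies.

1. If $K\ge1$ and the low or the high group has fewer than $N/(4L)$ members, delete that group. This shrinks $K$ by a factor $2/3$, so it happens at most $L$ times.
2. Let $V=e^{-L^3}I+N^{-1}\sum_a\vartheta_a\vartheta_a^\top$, summed over the current set. Delete a model with $\vartheta_a^\top V^{-1}\vartheta_a>\rho$. This lowers $\log\det V$ by at least $\rho/N$, and the total possible decrease is $O(dL^5)\le\rho/4$.

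At most $N/2$ models are deleted. What remains is a core, with (C3) following from Cauchy–Schwarz.

For (a), the omitted models contribute at most $\max F^2/(2\rho)$ to $\mathbb E_{\mathcal S}F^2$.

For (b), call the sum $D_{ab}$. Applying (C3) to centered predictions gives $\max D_{ab}\le2\rho\,\mathbb E D_{ab}$. So at least a $1/(4\rho)$ fraction of the pairs have $D_{ab}\ge\max D_{ab}/(4\rho)$. ∎

For the rest of this appendix, fix a core with $K\ge1$.

**Lemma 2 (Probes).** *Fix $t$ and $n\ge K$, and put $\beta=\beta_t(n)$. Let $W$ be $n$-close, let $x,w,w'$ have price $O(n)$, and write $\lambda=\lambda_W$. Let $a,b\in\mathcal S$.*

*(a) If $|W|=m$ and $z$ is light, then*
$$|f_a(x,W+k_az)-f_b(x,W+k_bz)|\lesssim\beta\sqrt{\lambda(x)}.$$

*(b) If $|W|=m_a-1$, then for every $\nu\ge K$,*
$$|f_a(x,W+w)-f_a(x,W+w')|\lesssim\frac\beta K\sqrt{\lambda(x)+1/\nu}\,\big(1+\nu\lambda(w)+\nu\lambda(w')\big).$$

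*(c) Let $F(\cdot)$ be a signed sum of $O(1)$ functions $f_b(x,\cdot+E)$, each with a fixed model and a fixed multiset $E$ of size at most $K$. Then*
$$|F(W+w)-F(W+w')|\lesssim(\lambda(w)+\lambda(w'))\max_{W'}|F(W')|,$$
*where $W'$ ranges over $L^4n$-close windows with $|W'|=|W|+1$ and $I+W'\succeq\frac34(I+W)$.*

*Proof.* In (b) and (c), the triangle inequality lets us take $w'=z$ light and prove the bound without the $\lambda(w')$ term. Set
$$N_0=\lfloor\min\{L^4n,\ m/(dL)\}\rfloor,\qquad N=\lfloor N_0/(16L^2)\rfloor.$$
By (C1), $N\ge10K$. Apply Lemma 9(b) to the difference being bounded, using $N_0$ light elements of $W$. At the cost of a factor two, we may replace $W$ by an $L^4n$-close window $U+Nz$ with $I+U\succeq\frac34(I+W)$. Weights continue to refer to the original $W$.

For $v\in\{x,w\}$, put
$$H_v=\lfloor\min\{N/4,\ 1/(20\lambda(v))\}\rfloor,\qquad\text{so that }H_v+1\gtrsim1/\lambda(v).$$
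Adding up to $H_x$ copies of $x$, $H_w$ copies of $w$ and $2N$ copies of $z$ perturbs $I+U$ by at most a quarter of itself. By Lemma 8, predictions are polynomials of degree at most $L$ in these counts. The same holds with $U+w$ in place of $U$.

Each sequence built below is an edit of size $O(L^4n)$. Indeed, put the new elements in the vacated positions of $[t-m,t)$, and then swap the copies of $z$ into the oldest positions. By (2), the displaced actions have total price $O(N)$.

*(a)* Play $K+N$ copies of $z$, then $U$, and then $x$ at the times $t,\dots,t+H_x$. At time $t+j$, model $a$ sees $U+jx+(N-j+k_a)z$. These predictions are regular by (1). By Lemma 1(b), their squared differences between $a$ and $b$ sum to $\lesssim\beta^2$. By Lemma 9(a), the largest difference is $\lesssim\beta/\sqrt{H_x+1}$. The case $j=0$ is the claim.

*(b)* Let $N'=N+1-k_a$, so that $|U|+N'=m$. For $b\in\mathcal S$, define
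$$P_b(i,j)=f_b\big(x,\ U+iw+jx+(N'+k_b-i-j)z\big).$$
We must bound $D=|P_a(1,0)-P_a(0,0)|$.

Apply (a) with $L^4n$ in place of $n$. This uses edits of size $O(L^8n)$, which $\beta$ still covers. It gives
$$|P_b(i,j)-P_a(i,j)|\lesssim\beta\sqrt{\lambda(x)}\qquad(i\le H_w+1,\ j\le H_x). \tag{8}$$

By Lemma 9(a), the grid $[0,H_w]\times[0,H_x]$ contains a box $[i_0,i_0+q)\times[j_0,j_0+s)$ on which $P_a(i+1,j)-P_a(i,j)$ has constant sign and magnitude at least $D/2$. Its sides satisfy $q\gtrsim1/\lambda(w)$ and $s\gtrsim1/\lambda(x)$.

Play $K+N'-i_0-j_0$ copies of $z$, then $U+i_0w+j_0x$, and then $s$ copies of $x$ from time $t$. Say that position $t-m-i$ has *depth* $i$. At time $t+j$, model $b$ sees the past positions of depth at most $k_b-j$. Now overwrite one run of the copies of $z$ with $w$.

- If $q\ge2K$, use depths $K-q+1,\dots,K$. For $j\le q-K$, every high model sees at least $K/3$ more elements of the run than every low model.
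- If $q<2K$, use the $\min\{q,\lceil K/6\rceil\}$ depths starting at $\lfloor K/3\rfloor+1$. For $j<K/6$, low models see none of the run and high models see all of it.

A model $b$ that sees $i$ elements of the run predicts $P_b(i_0+i,j_0+j)$. So, in $\Omega(\min\{s,\max\{q,K\}\})$ rounds, every low–high pair differs by $\Omega(D\min\{q,K\})$ minus twice the error in (8). By (C2), these pairs form at least a $1/(4\rho)$ fraction of all pairs. The separation is at most $\beta^2$, and hence
$$D\lesssim\frac{\beta}{\min\{q,K\}}\sqrt{\lambda(x)+\frac1{\max\{q,K\}}}\le\frac\beta K\sqrt{\lambda(x)+\frac1\nu}\,\Big(1+\frac{2\nu}q\Big).$$

*(c)* Apply Lemma 9(a) to $i\mapsto F(U+iw+(N+1-i)z)$ on $[0,H_w]$. If $H_w=0$, then $\lambda(w)>1/20$ and the triangle inequality suffices. ∎

**Lemma 3 (Comparing windows).** *In the same setting, let $W,W'$ be $n$-close, with sizes $m_a,m_b$. Let $B$ be a common sub-multiset with $|B|\le m$. Put $E=(W\setminus B)+(W'\setminus B)$ and $D=|f_a(x,W)-f_b(x,W')|$.*

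*(a) If $K+|E|\le q=O(n)$, then $D\lesssim(\beta q/K)\sqrt{\lambda_B(x)+1/q}$.*

*(b) If $n=\infty$, $|E|\lesssim K$ and $\ell=\min\{1,\delta+\ell_B(E)\}$, then $D\lesssim\beta\sqrt{\ell_B(x)+\ell/K}$.*

*Proof.* Choose $B\subseteq W_0\subseteq W$ with $|W_0|=m$, and an action $z$ that is light for $W_0$. Move from $W$ to $W_0+k_az$ by single replacements. Switch to model $b$ by Lemma 2(a). Then move from $W_0+k_bz$ to $W'$, replacing the added copies of $z$ first. Apply Lemma 2(b) to each replacement.

Within each of the two chains, the context of an inserted element contains the earlier insertions, and the context of a deleted element contains the later deletions. By Lemma 7(b) and (2), the weights sum to $\lesssim1$. Taking $\nu=q$ gives (a). In case (b) they also sum to $\lesssim\delta+\ell_B(E)$, and we take $\nu=K/\ell$. ∎

So far, sensitivity has been bounded in terms of the separation of edits. The next lemma bounds the loss of edits in terms of sensitivity, and solves the resulting inequality.

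**Lemma 4 (Cost of an edit).** *Every edit $(x_s')$ at $t$ of size at most $n$, with $n\ge K$, satisfies*
$$\Big|\mathrm{loss}-\sum_s\big(c(x_s')-c(x_s)\big)\Big|\le n\sigma_t/8.$$
*Moreover,*
$$\beta_t(n)\lesssim\sqrt n\,\epsilon_t, \tag{9}$$
$$\sigma_t\le\frac{2P_0\Delta}{\delta^2}+\frac4K\max_s2^{-|t-s|/m}G_s. \tag{10}$$

*Proof.* Let $\Lambda$ be the smallest constant that can replace $1/8$, simultaneously for all $t$ and $n$. It is finite because rewards are bounded and $\sigma_t\ge\Delta$.

An edit of size at most $n$ has loss at most $(1+\Lambda)n\sigma_t$. Its separation is at most $\Delta(G_t+\mathrm{loss})$, and $G_t\le K\sigma_t$. Hence, near $t$,
$$\beta(n)\lesssim\sqrt n\,\epsilon',\qquad\text{where }\epsilon'=\sqrt{(1+\Lambda)\sigma_t\Delta}.$$

Fix an edit of size at most $n$. Each per-round estimate below is uniform over $a\in\mathcal S$, so it passes to medians.

*Unchanged positions.* Apply Lemma 3(a) with $q=\Theta(\min\{n,m\})$ and with $B$ the unchanged actions among the last $m$. The weights $\lambda_B(x_s)$ of these $O(m)$ rounds sum to $\lesssim m/q$. This follows from (2) and from Lemma 7(c), applied with the changed actions set to zero. Their predictions therefore change in total by
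$$\lesssim m\sqrt{nq}\,\epsilon'/K\lesssim nm\epsilon'/K.$$

*Changed positions.* Let $x$ be the old or the new action at such a position. Let $W$ be its window, and let $\ell$ be its leverage relative to the preceding $m$ actions of its own sequence. We compare $f_a(x,W)$ with $f_a(x,m_ax)$, using Lemma 3(a) with $n'=n+mp(x)$.

First replace $K$ light elements by $x$. Their removal at most doubles the leverage of $x$, so this costs $\lesssim\beta(n')\sqrt{\ell+1/K}$. Then double the number of inserted copies until the window is full. With $j$ copies present, the leverage of $x$ is $O(1/j)$, so the next step costs $\lesssim\beta(n')\sqrt j/K$. Altogether,
$$|f_a(x,W)-f_a(x,m_ax)|\lesssim\epsilon'\sqrt{n+mp(x)}\,\sqrt{\ell+m/K^2}.$$
There are at most $\min\{n,7m\}$ changed positions. Over them, $\sum(n+mp(x))\lesssim nm$ and $\sum(\ell+m/K^2)\lesssim nm/K^2$. By Cauchy–Schwarz, their total contribution is again $\lesssim nm\epsilon'/K$.

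Since $\sigma_t\ge P_0\Delta/\delta^2$, we obtain $\Lambda\lesssim\sqrt{(1+\Lambda)/P_0}$. The implied factor does not depend on $P_0$. Choosing $P_0$ large gives $\Lambda\le1/8$, and (9) follows.

Finally, replace the $K$ actions defining $G_t'$ by a maximizer of $\bar f$. This edit has size at most $K$, so $G_t\ge G_t'-K\sigma_t/8$. Insert this into the definition of $\sigma_t$ and use $2^{-|t-s|/m}\sigma_s\le\sigma_t$ to get (10). ∎

We record two consequences. If two $J$-close windows of sizes $m_a,m_b$ share a part $B$ with $m-O(J)\le|B|\le m$, then
$$|f_a(x,W)-f_b(x,W')|\lesssim\epsilon\sqrt{K\ell_B(x)+p(x)} \tag{11}$$
for every $x$ of price $O(J)$. Summing along $\pi$, by (2) and Lemma 7(c),
$$\sum_t\max_{a\in\mathcal S}|r_t^a-r_t^o|\lesssim m\epsilon\quad\text{over any }O(m)\text{ consecutive indices}. \tag{12}$$

**Row notation.** Fix the row at $u$, with seam $Z=[u,u+J)$. By (C1), $J\le m/100$. Define
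$$\ell^Z=\min\big\{1,\ \ell_{[u-h,u)}([u,u+10J))+\ell_{[u+J,u+J+h)}(Z)\big\},\qquad \mathcal E_u=\epsilon_u(K+m\ell^Z).$$
Note that $\mathcal E_u\ge m\Delta$.

The *interior* of the row is $\mathcal I=[u+8J,u+m-8J)$. Suppose shift $j$ acts on $Y\subseteq Z$. When $x_t$ is played, with $t\in\mathcal I$, model $a$ sees
$$W(t,a,j)=[t-m_a-j,\ t)-\mathrm{sign}(j)\,Y .$$
For $\tau\in\mathcal I+[0,K]$, let $C_\tau=[\tau-m+2J,\tau-2J)$ and
$$\ell_\tau=\min\big\{1,\ \delta+\ell^Z+\ell_{C_\tau}([\tau-2J,\tau))+\ell_{C_\tau}([\tau-m-2J,\tau-m+2J))\big\}.$$
Put
$$e(t,\tau)=\epsilon\sqrt{K\ell(t)\ell_\tau+\ell_\tau^2\,p(x_t)}.$$

For any random $k\in\{0,\dots,K\}$,
$$\sum_\tau\sqrt{\mathbb E\,e(\tau-k,\tau)^2}\le\epsilon\sum_\tau\mathbb E\big[K\ell(\tau-k)+2\ell_\tau p(x_{\tau-k})\big]\lesssim\mathcal E_u. \tag{13}$$
Indeed, Lemma 7(c) gives $\sum_t\ell(t)\lesssim1$ and $\sum_\tau\ell_\tau\lesssim K+m\ell^Z$. By (2), the $K$ largest prices sum to $O(K)$ and all other prices are $O(1)$.

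**Lemma 5 (Linearization).** *Suppose $\ell^Z<1$. For each $\tau$ there are vectors $\theta_\tau^a$ that are regular in $a$, a map $\xi_\tau:\mathcal X\to\mathbb R^d$, and constants $c_{t,\tau}$, such that*
$$\Big|f_a(x_t,W)-c_{t,\tau}-\big\langle x_t,\ \theta_\tau^a+\xi_\tau(W)-\xi_\tau(W_\tau)\big\rangle\Big|\lesssim e(t,\tau)$$
*for all $t\in\mathcal I\cap[\tau-K,\tau]$, all $a\in\mathcal S$, and all $W=W(t,a,j)$.*

*Proof.* The multiset $C_\tau\setminus Z$ contains the $h$ actions on at least one side of $Z$. So $Z$ has leverage at most $\ell^Z$ relative to it, and removing $Z$ at most doubles any leverage. The same is true of $[t-m+J,t)\setminus Z$.

If $\ell_\tau=1$, take $\theta_\tau^a=0$ and $\xi_\tau=0$, and let $c_{t,\tau}$ be the prediction of $o$ at index $t$ of $\pi$. The claim is (11) with $B=[t-m+J,t)\setminus Z$.

Now suppose $\ell_\tau<1$. Choose $z\in C_\tau\setminus Z$ with $\ell_{W_\tau}(z)=O(d/m)$ and $p(z)=O(1)$. Let $B$ be $C_\tau\setminus Z$ with one copy of $z$ removed. Then $I+W_\tau\preceq O(1)(I+B)$. Define
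$$U_a=W_\tau-z+k_az,\qquad \theta_\tau^a=(I+W_\tau+k_az)^{\gamma_a}\theta_a,\qquad c_{t,\tau}=0,$$
$$\langle x,\xi_\tau(w)\rangle=f_o(x,U_o+w)-f_o(x,U_o+z).$$

Take $n=J/\ell_\tau\lesssim m$ and $\lambda=\lambda_B$. Put $\phi=\epsilon\sqrt{n\lambda(x_t)}$. Since $\ell_B(x_t)=O(\ell(t))$, we have $\ell_\tau\phi\lesssim e(t,\tau)$.

Move from $W_\tau+k_az$ to $W$ by $O(J)$ single replacements that keep $B$. The elements involved have total weight $\lesssim\ell_\tau$. A typical step changes the prediction by
$$f_a(x_t,U+w)-f_a(x_t,U+w').$$
We modify this increment twice.

1. *Change the context from $U$ to $U_a$.* Apply Lemma 2(c) to $F(\cdot)=f_a(x_t,\cdot+w)-f_a(x_t,\cdot+w')$. By Lemma 2(b) with $\nu=n$, and by (9), the maximum in Lemma 2(c) is $\lesssim\phi(n/K)(\lambda(w)+\lambda(w'))$. The replacements leading from $U$ to $U_a$ have total weight $\lesssim\ell_\tau$, and $\ell_\tau n/K\lesssim1$. The increment therefore changes by $\lesssim\phi(\lambda(w)+\lambda(w'))$.

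2. *Change the model from $a$ to $o$.* Apply Lemma 2(c) at $W_\tau-z$ to $F(\cdot)=f_a(x_t,\cdot+k_az)-f_o(x_t,\cdot+k_oz)$. By Lemma 2(a) and (9), the maximum is $\lesssim\phi$. This gives the same error.

The increment has become $\langle x_t,\xi_\tau(w)-\xi_\tau(w')\rangle$. Sum over the replacements and use $\xi_\tau(z)=0$. The total error is $\lesssim\phi\ell_\tau$. ∎

**Lemma 6 (One row).** *Let $\mathcal S'$ omit at most a $1/(2\rho)$ fraction of $\mathcal S$. Take means and variances uniformly over $\mathcal S'$. Some shifted version of the row at $u$ satisfies*
$$\sum_{\text{shifted row}}\big(\mathbb E\,r_t^a-g_o+\mathrm{Var}(r_t^a)/\Delta\big)\ \ge\sum_{\text{row of }\pi}(r_t^o-g_o)-(dL)^{O(1)}\mathcal E_u .$$

*Proof.* If $\ell^Z=1$, use no shift and apply (12). So assume $\ell^Z<1$.

For shift $j$, choose the affected seam positions uniformly at random. Let $\Psi_a(j)$ be the expected sum of $r_t^a-g_o$ over the shifted row, and let $\bar\Psi(j)$ be its mean over $\mathcal S'$. Let $V(j)$ be the expected sum of variances. Put
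$$\Psi^*=\max_{|j|\le J}\big[\bar\Psi(j)+V(j)/\Delta\big].$$
It suffices to prove that $\Psi_o(0)-\Psi^*\lesssim\mathcal E_u$.

*Step 1: additive form.* There are $O(J)$ non-interior rounds. In each, replace the prediction by that of $o$ at the corresponding index of $\pi$. Apply (11) with $B\supseteq[u-h,u)$ at the start of the row and $B\supseteq[t-h,t)$ at its end. These leverages sum to $\lesssim1$, so the total error is $\lesssim K\epsilon$.

In interior rounds, use Lemma 5 with $\tau=t$, together with (13). Every seam position is played $1-j/J$ times in expectation, so all seam terms are affine in $j$. The remaining $\xi$-terms depend only on $k_a+j$. Writing $j=(k_a+j)-k_a$, we obtain a regular $\alpha$ and a function $\psi$ with
$$|\Psi_a(j)-\alpha_a-\psi(k_a+j)|\lesssim\mathcal E_u\qquad(a\in\mathcal S,\ |j|\le J). \tag{14}$$

*Step 2: decoupling.* Fix $|l|\le J-K$. Associate with $b\in\mathcal S'$ the shift $j_b=l-k_b$, and write $t=\tau-k_b$. The window of model $a$ then starts at
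$$t-m_a-j_b=\tau-m_a-l,$$
which does not depend on $b$. Its other end and its seam do not depend on $a$.

By Lemma 5, the prediction of $a$ minus the mean prediction therefore equals $\langle x_{\tau-k_b},v_\tau(a)\rangle$, up to an error $\lesssim e(\tau-k_b,\tau)$. The vector $v_\tau(a)$ depends neither on $b$ nor on the affected seam positions.

For each $\tau$, apply Lemma 10(a), replacing $x_{\tau-k_b}$ by zero when $\tau-k_b\notin\mathcal I$. Sum over $\tau$ using Cauchy–Schwarz and (13), and add the non-interior rounds. This gives
$$\mathbb E_b|\Psi_b(j_b)-\bar\Psi(j_b)|\le\sqrt{dm\,\mathbb E_bV(j_b)}+(dL)^{O(1)}\mathcal E_u. \tag{15}$$

*Step 3: repeated improvement.* Let $\bar\alpha=\mathbb E\alpha_a$, $\tilde\alpha_a=\alpha_a-\bar\alpha$ and $A=\mathbb E|\tilde\alpha_a|$. Lemma 1(a) gives $|\tilde\alpha_o|\le2\rho A$. Define
$$q(j)=\Psi^*-\bar\Psi(j)\ge V(j)/\Delta,\qquad Q(l)=\Psi^*-\bar\alpha-\psi(l).$$
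By (14), (15), the AM–GM inequality and $m\Delta\le\mathcal E_u$, there is a positive $\mathcal E\lesssim\mathcal E_u$ such that
$$|q(j)-\mathbb E_aQ(k_a+j)|\le\mathcal E, \tag{16}$$
$$\mathbb E_b\,|q(l-k_b)-Q(l)+\tilde\alpha_b|\le\frac{\mathbb E_b\,q(l-k_b)}{96\rho}+\mathcal E, \tag{17}$$
$$\Psi_o(0)-\Psi^*\le2\rho A-Q(k_o)+\mathcal E. \tag{18}$$
Since $q\ge0$, inequality (17) implies $Q(l)\ge-\mathcal E$ and $\mathbb E_bq(l-k_b)\le2(Q(l)+\mathcal E)$.

Give model $b$ the weight $1+\frac12(\mathrm{sign}\,\tilde\alpha_b-\mathbb E\,\mathrm{sign}\,\tilde\alpha)$. These weights lie in $[0,2]$ and have mean one, and the weighted mean of $\tilde\alpha_b$ is $A/2$. By (17), some $b$ therefore has
$$q(l-k_b)\le Q(l)-\frac A2+\frac{Q(l)}{24\rho}+3\mathcal E.$$
By (16), some $l'$ with $|l'-l|\le K$ then satisfies
$$Q(l')\le Q(l)-\frac A2+\frac{Q(l)}{24\rho}+4\mathcal E. \tag{19}$$

We may assume $\Psi_o(0)>\Psi^*$. Suppose that $A>32\mathcal E$. Then (18) gives $Q(k_o)\le3\rho A$. Starting from $l=k_o$, each application of (19) lowers $Q$ by at least $A/4$. After $13\rho$ applications we still have $|l|\le J-K$, but $Q(l)\le-\rho A/4<-\mathcal E$. This is a contradiction.

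Hence $A\le32\mathcal E$, and (18) gives $\Psi_o(0)-\Psi^*\le(64\rho+2)\mathcal E$. ∎

## Appendix E. Proof of Theorem 2

Subtract $\mu(0)$ from all rewards and take $\Delta=1/(\sqrt{RT}+RM)$. Let $\lesssim$, $P_0$ and $P_1$ include powers of $\chi$.

Use the scores $f_a$ in separations and variances. Use the means $\mu(f_a)$ in elimination, in $g_a$, in $\bar f$, in losses and in row values. Since $\mu$ is bi-Lipschitz, (3) holds for both. Lemmas 1–3 and 5 concern scores and are unchanged. Lemma 4 and the arguments for epochs and phases lose only powers of $\chi$.

It remains to adapt Lemma 6 when $\ell^Z<1$. Let $s_t$ be the score of $o$ on $\pi$. In each interior round, replace $\mu$ by its tangent at $s_t$. The proof then applies with $x_t$ multiplied by $\dot\mu(s_t)$.

To bound the tangent error, apply Lemma 3(b) with $B=[t-m+J,t)\setminus Z$. The error is
$$\lesssim\big(f_a(x_t,W(t,a,j))-s_t\big)^2\lesssim\beta_t(\infty)^2\big(\ell(t)+\ell_t/K\big).$$
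Every edit has loss $\lesssim mR$, so $\beta_t(\infty)^2\lesssim\Delta(K\sigma_t+mR)$. The extra error in a row is therefore
$$\lesssim\Delta(K\sigma_u+mR)(1+m\ell^Z/K).$$
In mode D, we have $K\bar\sigma\lesssim m^2\Delta/K\le m$. The average of the extra error over $u$ is thus $\lesssim mR\Delta$. Include it in $\mathcal E_u$ when choosing the starting row.

Proposition 2 then holds with right side $nR\Delta+1/\Delta$. The total regret is $\lesssim TR\Delta+1/\Delta\lesssim\sqrt{RT}+RM$. ∎

## Appendix F. Auxiliary lemmas

**Lemma 7 (Leverage sums; cf. Abbasi-Yadkori et al., 2011).** *The following hold for vectors in the unit ball.*

*(a) $\ell_W(W)\le d$, and $E\preceq\ell_W(E)(I+W)$ for every multiset $E$.*

*(b) If $E_1,E_2,\dots$ have total size $O(M)$, then $\sum_i\min\{1,\ell_{E_1+\dots+E_{i-1}}(E_i)\}\lesssim1$.*

*(c) Let $1\le j\le n\le M$. For any sequence, the sum of $\min\{1,\ell_{[t-n,t)}([t,t+j))\}$ over $O(n)$ consecutive values of $t$ is $\lesssim j$. The same holds with time reversed.*

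*Proof.* Part (a) follows by taking traces. For (b), adding $E$ to $W$ increases $\log\det(I+W)$ by at least $\log(1+\ell_W(E))\ge\frac12\min\{1,\ell_W(E)\}$. For (c), split each stretch of $n$ values of $t$ by residue modulo $j$, and apply (b) to each class. ∎

**Lemma 8 (Polynomial approximation).** *Let $V=I+W$ with $|W|=O(M)$. There is a matrix polynomial of total degree at most $L$ in $\gamma$ and the entries of $E$ that is within $\zeta$ of $(V+E)^\gamma$ whenever $-V/4\preceq E\preceq V/4$ and $|\gamma|\le\Gamma$.*

*Proof.* For complex $|s|\le2$, the numerical range of $V+sE$ lies in $\{z:\mathrm{Re}\,z\ge1/2,\ |z|\le O(M)\}$. On a contour at distance $1/4$ from this set, the resolvent has norm at most 4. By Cauchy's formula, $s\mapsto(V+sE)^{s\gamma}$ is holomorphic on this disc, with norm $(2M)^{O(\Gamma)}$.

Its $i$-th Taylor coefficient at zero is a homogeneous polynomial of degree $i$ in $(E,\gamma)$. At $s=1$, the terms beyond degree $L$ sum to at most $(2M)^{O(\Gamma)}2^{-L}\le\zeta$. ∎

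**Lemma 9 (Discrete Markov inequality and padding).** *The following hold up to negligible errors.*

*(a) If $F$ is a polynomial of degree at most $L$ on $\{0,\dots,H\}$, with $H\ge1$, then*
$$|F(i)-F(i')|\le8L^2\,\frac{|i-i'|}H\,\max|F|.$$
*Consequently, such a polynomial on a one- or two-dimensional grid $\prod_i\{0,\dots,H_i\}$ has constant sign and at least half its maximum magnitude on some box with at least $\max\{1,H_i/(32L^2)\}$ points on side $i$.*

*(b) Let $Z\subseteq W$ have $N_0$ elements, with $\ell_W(Z)+N_0\ell_W(z)\le1/4$. Let $F$ be a signed sum of $O(1)$ functions $f_a(x,\cdot+E)$, where all multisets have size $O(M)$. Then replacing some set of at least $\lfloor N_0/(16L^2)\rfloor$ elements of $Z$ by copies of $z$ gives a window $W'$ with $|F(W)|\le2|F(W')|$.*

*Proof.* Part (a) is trivial if $H\le4L^2$. Otherwise use Markov's inequality, $\sup_{[0,H]}|F'|\le(2L^2/H)\sup_{[0,H]}|F|$. It shows that the supremum over the interval is at most $4/3$ of the maximum over its integers, and the bound follows. For the consequence, move from a maximizer one coordinate at a time.

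For (b), let $W_i$ be obtained by replacing a uniformly random $i$-subset of $Z$. By Lemma 8, $F(W_i)$ is a polynomial of degree at most $L$ in the indicators of that subset. A product of $k$ distinct indicators has mean $\binom ik/\binom{N_0}k$. So $\mathbb EF(W_i)$ is a polynomial of degree at most $L$ in $i$. By (a), it attains at least half its maximum magnitude at some $i\ge\lfloor N_0/(16L^2)\rfloor$. Some realization of that $W_i$ has the required property. ∎

**Lemma 10 (Decoupling and cyclic starts).**

*(a) If $a,b$ are independent and identically distributed, and $u_b,v_a\in\mathbb R^d$, then*
$$\mathbb E|\langle u_b,v_b\rangle|\le\sqrt{d\,\mathbb E\langle u_b,v_a\rangle^2}.$$

*(b) A periodic real sequence with nonnegative sum over a period has a starting point from which all partial sums are nonnegative.*

*Proof.* For (a), let $\Sigma=\mathbb Ev_av_a^\top$. Then $|\langle u_b,v_b\rangle|\le\|u_b\|_\Sigma\|v_b\|_{\Sigma^+}$ and $\mathbb E\|v_b\|_{\Sigma^+}^2\le d$. Apply Cauchy–Schwarz. For (b), start just after a smallest partial sum of the first period, counting the empty sum. ∎
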